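\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Select}{\texttt{Select}}

\title{Online Convex Optimization with a Separation Oracle\\ in Almost Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Convex Optimization (OCO) over a convex body in $\R^d$ that is given by a separation oracle. Known algorithms either keep a few vectors and incur regret $O(\kappa\sqrt T)$, where $\kappa$ is the asphericity of the body, or remove $\kappa$ from the main term by storing a $d\times d$ matrix. We show that $\kappa$ can be removed without storing a matrix. For every fixed $\delta>0$, we give an algorithm that uses $\tO(d^{1+\delta})$ bits of memory, one oracle call and $\tO(d)$ time per round, and has regret $\tO\big(d^{O(1/\delta)}(\sqrt T+\kappa^\delta)\big)$ against adaptive adversaries. This follows from a structural theorem. Every convex body, however ill-conditioned, has a sketch of $\tO(d^{1+\delta})$ bits from which any entry of a $d^{O(1/\delta)}$-rounding, up to logarithmic factors, can be recomputed with membership queries in time polynomial in $d$ and $\log\kappa$. The sketch can be built within the same memory. No smoothness or polyhedral structure is assumed.
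\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Algorithms for convex optimization deal with ill-conditioning by learning a change of coordinates. Ellipsoid methods, Newton methods and random-walk methods all do so, and all keep about $d^2$ numbers for the purpose. Gradient descent keeps about $d$ numbers, and pays for bad conditioning in every iteration.

Projection-free OCO shows this divide clearly. A learner plays points $w_t$ in a convex body $\K$, receives subgradients of adversarial convex losses, and competes with the best fixed point. Projected gradient descent has regret $O(\sqrt T)$ \citep{zin03}, but a projection can be much more expensive than a call to a separation oracle. With $\tO(1)$ such calls per round, \citet{mha22} and \citet{gk22} obtain regret $O(\kappa\sqrt T)$ in linear memory. Here $\kappa$ is the ratio between the radii of a ball around $\K$ and a ball inside it. This ratio is not bounded by any function of the dimension.

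Two remedies are known. One can round $\K$ by an affine map in advance \citep{fkm05}, or use the Newton-type method of \citet{mha24}, whose regret $\tO(\sqrt{dT}+\kappa d)$ has $\kappa$ only in an additive term. Both store a matrix, and \citet{mha24} asks whether this can be avoided. To our knowledge, no algorithm with memory $d^{2-\Omega(1)}$ was known to have a main term of the form $\mathrm{poly}(d,\log(\kappa T))\sqrt T$, whatever the polynomial and whatever the additive term.

There is a natural reason to doubt that one exists. If $\K$ is a thin neighborhood of a generic subspace of dimension $d/2$, then any useful change of coordinates contains $\Omega(d^2)$ bits of information. However, the oracle holds this information too. The question is whether the learner can read it back quickly whenever it is needed.

\paragraph{Contributions.}
We show that it can, for every convex body. Fix $\delta\in(0,1]$ and ignore logarithmic factors.
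\begin{itemize}
\item \emph{Short sketches of roundings} (Theorem~\ref{thm:sketch}). There is a string of $d^{1+\delta}$ bits from which a deterministic decoder, using membership queries, computes any entry of a $d^{O(1/\delta)}$-rounding of $\K$ in time $\mathrm{poly}(d,\log\kappa)$. The string can be found within the same memory, in time polynomial in $d$ and $\kappa$.
\item \emph{Regret without a matrix} (Theorem~\ref{thm:main}). With $d^{1+\delta}$ bits of memory, one oracle call per round and $\tO(d)$ time per round, a learner achieves regret $d^{O(1/\delta)}(\sqrt T+\kappa^\delta)$. All its iterates are feasible.
\end{itemize}
Memory is counted in bits and includes every random bit that is used more than once. Table~\ref{tab:comp} compares the bounds. Our result settles the dependence on $\kappa$ in the question of \citet{mha24}, but it does not recover his factor $\sqrt d$. Our exponent of $d$ is large, and we make no claim of practicality.

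The main difficulty is that recomputation compounds. If one implicit change of coordinates is defined through queries made in another, their costs multiply. A method that improves the conditioning gradually therefore has an exponent of $d$ that grows with $\kappa$. Our decoder uses just two rounds of gradient evaluations, for every $\kappa$. It rests on two facts about arbitrary convex functions.
\begin{enumerate}
\item After averaging over the signed sums of about $d^\delta$ random vectors, the Hessian at a randomly tilted minimizer has the shape of the body, up to polynomial factors (Lemma~\ref{lem:center}).
\item If the derivative in \emph{one} random direction is nearly constant along an ellipsoid, then the \emph{whole} gradient is nearly affine along it (Lemma~\ref{lem:pencil}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Projection-free OCO over general convex bodies. Logarithmic factors are omitted, and $\delta>0$ is any constant. Each method makes $\tO(1)$ oracle calls per round on average.}\label{tab:comp}
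\small
\begin{tabular}{lcccc}
\toprule
 & Oracle & Regret & Memory & Time per round\\
\midrule
\citet{hk12} & Linear optimization & $T^{3/4}$ & $d$ & $d$\\
\citet{mha22,gk22} & Separation & $\kappa\sqrt T$ & $d$ & $d$\\
\citet{mha24} & Separation & $\sqrt{dT}+\kappa d$ & $d^2$ & $d^2$\\
\textbf{This paper} & Separation & $d^{O(1/\delta)}(\sqrt T+\kappa^\delta)$ & $d^{1+\delta}$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related works.}
For linear optimization oracles, the rate $T^{3/4}$ is now known to be optimal in high dimension \citep{sin26,agg26,wei26}. For separation oracles, our online step is the gauge reduction of \citet{mha22,mha24}, run on blocks of rounds as in \citet{hm20}. Our contribution is the representation of the coordinates in which it runs.

\citet{ws19} asked how memory affects the oracle complexity of convex optimization. Optimal query complexity is now known to need superlinear, and in fact nearly quadratic, memory \citep{mssv22,cp23,mns26}. The recursive cutting-plane method of \citet{bzj23} uses memory $\tO(d^2/p)$ with a number of queries exponential in $p$. The sharpest contrast with our result is due to \citet{bla24}; see also \citet{yb26}. He shows that, for $e^{-d^{o(1)}}\le\varepsilon\le d^{-1/2}$, finding a point in a body of inradius $\varepsilon$ with $d^{1+\delta}$ bits takes $d^{-2\delta}\varepsilon^{-2(1-4\delta)+o(1)}$ separation queries. There, no interior point is known and the separating hyperplanes change over time. We have an interior point, and our sketch uses only the membership bit, which cannot change.

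Several ingredients are borrowed. Gradients are obtained from membership queries at random points as in \citet{lsv18}. Determinants are computed in linear space by Chinese remaindering as in \citet{lny25}. Our selection rule is a deterministic form of online row sampling \citep{cmp16}, and our sample lists use two-point sampling \citep{cg89}. Lemma~\ref{lem:monotone} is a quantitative form of the fact that monotone maps have bounded variation \citep{aa99}, proved with the parametrization of \citet{min62}. Using a linear tilt to bound a Hessian from below is the classical Alexandrov--Jensen argument. The new part of Lemma~\ref{lem:center} is the upper bound at the same point.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sketch} constructs the sketch. Section~\ref{sec:oco} uses it for OCO, and Section~\ref{sec:sco} for stochastic optimization. Section~\ref{sec:conc} lists open questions. The main proofs are in the appendix.

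\section{Preliminaries}\label{sec:prelim}
\subsection{Setup and Notation}
Let $d\ge2$, and let $\B$ be the Euclidean unit ball in $\R^d$. In round $t$ the learner plays $w_t\in\K$ and sees $g_t\in\partial f_t(w_t)$. The convex loss $f_t$ may depend on the past and on $w_t$. The regret is
\[
\mathrm{Reg}_T=\sum_{t=1}^Tf_t(w_t)-\inf_{w\in\K}\sum_{t=1}^Tf_t(w)\le\max_{w\in\K}\sum_{t=1}^T\ip{g_t}{w_t-w}.
\]
Our bounds hold for the right-hand side.

\begin{assumption}\label{ass:main}
The set $\K$ is closed and convex, $r\B\subseteq\K\subseteq R\B$, and $|g_t|\le G$ for all $t$. The numbers $r,R,G,T$ are known, and $\kappa=R/r$.
\end{assumption}

\begin{definition}[Separation oracle]
Given $w$, the oracle reports whether $w\in\K$. If not, it also returns a unit vector $\nu$ with $\ip{\nu}{w}>\ip{\nu}{u}$ for all $u\in\K$. This vector may differ between calls at the same point. A \emph{membership query} is a call in which $\nu$ is ignored.
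\end{definition}

We choose units so that $r=1$. Queries and iterates have dyadic coordinates, and the algorithm reads $g_t/G$ and $\nu$ to as many bits as it chooses. \emph{Time} counts bit operations and oracle calls. \emph{Space} counts stored bits.

\paragraph{Additional notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|z|_M=\sqrt{z^\top Mz}$. The $k$th largest eigenvalue of $M$ is $\lambda_k(M)$. For a scalar or vector function $f$, we write $\partial_vf$ for its directional derivative and
\[
\Delta_zf(y)=f(y+z)-f(y).
\]
Constants in $O(\cdot)$ are universal, including those in exponents.

\subsection{Roundings and Sketches}\label{sec:round}
\begin{definition}
A \emph{$\Gamma$-rounding} of $\K$ is a dyadic pair $(o,A)\in\R^d\times\R^{d\times d}$ with
\[
o+A\B\subseteq\K\subseteq o+\Gamma A\B.
\]
A \emph{sketch} of it is a string from which a deterministic \emph{decoder}, using membership queries to $\K$, computes any requested entry of $o$ or $A$ exactly.
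\end{definition}

We use two known facts about the mean $\mu$ and covariance $\Sigma$ of the uniform distribution on $\K$.

\begin{lemma}\label{lem:known}
Suppose that $\B\subseteq\K\subseteq\kappa\B$.
\begin{enumerate}
\item[(a)] \citep[Theorem 4.1]{kls95} We have $\mu+\Sigma^{1/2}\B\subseteq\K\subseteq\mu+(d+1)\Sigma^{1/2}\B$.
\item[(b)] \citep{dfk91,ak91} With membership queries, any entry of $\mu$ or $\Sigma$ can be estimated within $\varepsilon$, with failure probability $\beta$, in time $(d\kappa/\varepsilon)^{O(1)}\log(1/\beta)$ and space $O((d+\log(1/\beta))\log(d\kappa/\varepsilon))$.
\end{enumerate}
\end{lemma}

Part (b) is the polynomial mixing of the grid walks in those papers. A walk stores only its current position, and the estimate is a median of averages over independent runs. Thus $\Sigma$ is available in small space, but each access costs $\mathrm{poly}(\kappa)$. The encoder will use it and the decoder will not.

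\paragraph{Isotropic coordinates.}
Fix a dyadic point $o$ with $|\Sigma^{-1/2}(o-\mu)|\le1/2$. We describe and analyze the sketch in the coordinates $y=2\Sigma^{-1/2}(w-o)$, where the body lies between $\B$ and $5d\B$. The goal is then to let the decoder compute a quadratic form comparable to the identity.

At the start, the decoder knows only the original basis vectors $e_i/(4d)$. In the new coordinates they are the columns of $J=\Sigma^{-1/2}/(2d)$. Since $(d+1)^{-2}I\preceq\Sigma\preceq\kappa^2I$, we have $\|J\|\le1$ and $\|J^{-1}\|\le2d\kappa$. Put
\[
\omega=2d^{3/2}\kappa,\qquad M_0=\omega^{-2}(JJ^\top)^{-1}.
\]
Then
\begin{equation}\label{eq:J}
\|J^{-1}z\|_1\le\omega|z|\quad\text{for all }z,\qquad\omega^{-2}I\preceq M_0\preceq I.
\end{equation}
In the original coordinates, the form $M_0$ is a known multiple of the identity.

Let $\gamma(y)=\inf\{\lambda>0:y\in\lambda\K\}$ be the gauge of the body in the new coordinates. Bisection evaluates it with logarithmically many membership queries. For the analysis, let $F$ be $\gamma$ convolved with a Gaussian so narrow that $|F-\gamma|$ is below every tolerance used by the algorithm. Then $F$ is smooth and convex, with bounded derivatives, and
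\begin{equation}\label{eq:F}
|\nabla F|\le1,\qquad\nabla^2F\succ0,\qquad\frac{|y|}{5d}\le F(y)\le|y|+1.
\end{equation}
The Hessian is positive definite because $\gamma$ is not affine on any line and the Gaussian density is positive. None of our bounds depends on the width of the Gaussian.

\section{Sketching a Rounding}\label{sec:sketch}
In this section $\B\subseteq\K\subseteq\kappa\B$, $\delta\in(0,1]$, $\beta\in(0,1/2]$, and $L\ge\delta^{-1}\log(2d\kappa/\beta)$. We first use exact arithmetic and exact gradients of $F$. Appendix~\ref{app:bits} removes both assumptions.

\subsection{Algorithm Description}
Two examples explain the design. If the body is a parallelepiped, its shape is carried by the facet normals, so we should remember places where the gradient jumps. If it is an ellipsoid, its shape is carried by the Hessian, which finite differences recover. A general body may be rough at all scales. The encoder first remembers enough gradient differences to describe the roughness. It then takes finite differences along displacements that this roughness does not disturb.

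\paragraph{Points with short names.}
Let $s$ be the least positive integer with $s\ge24d^\delta\log(2s\omega^2)$, so that $s=O(d^\delta L)$. Let $c$ be uniform on $\{\pm1\}^s$, and let $\zeta\in\R^d$ be independent of $c$, with density $2^{-d}e^{-\|\zeta\|_1}$. For $x\in\R^d$ and $X\in\R^{d\times s}$, define
\[
\rho=\text{law of }x+Xc+J\zeta,\qquad\Phi(x,X)=\E_\rho F,\qquad\|f\|_\rho=\E_\rho|f|.
\]
By \eqref{eq:J}, a shift by $z$ changes the density of $\rho$ by a factor of at most $e^{\omega|z|}$. Hence
\begin{equation}\label{eq:shift}
\tfrac12\|f\|_\rho\le\|f(\cdot+z)\|_\rho\le2\|f\|_\rho\qquad\text{whenever }|z|\le\tfrac1{2\omega}.
\end{equation}
A \emph{seed} is a pair $U,U'$ of independent uniform points of the torus $[0,1)^{s+d}$. The points $U+\alpha U'\bmod1$, for $\alpha=1,\dots,n$, are uniform and pairwise independent. Applying inverse distribution functions to their coordinates gives pairwise independent samples $y_1,\dots,y_n$ of $\rho$. Once $x$, $X$ and the seed are stored, the point $y_\alpha$ is named by $O(\log n)$ bits. We can therefore scan a very long list and remember its rare members.

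\paragraph{Selecting few matrices.}
Given $S_0\succ0$ and $B_1,\dots,B_n\succeq0$, the procedure $\Select(S_0;(B_\alpha))$ starts from $S=S_0$ and scans the list once. It adds $B_\alpha$ to $S$ if $B_\alpha\not\preceq2S$, and skips it if $B_\alpha\preceq S$. In the remaining case it may do either, so an approximate test suffices.

\begin{lemma}\label{lem:select}
The output of \Select{} satisfies $B_\alpha\preceq2S$ for every $\alpha$. If $\Theta\ge1$ and $B_\alpha\preceq\Theta S_0$ for every $\alpha$, then $O(d\log(d\Theta))$ matrices are added.
\end{lemma}
\begin{proof}
The first claim holds just after $B_\alpha$ is scanned, and $S$ only grows. Each addition at least doubles $\det S$. After $k$ additions, $2^k\le(1+k\Theta)^d$, which gives the second claim.
\end{proof}

\paragraph{Finite-difference Hessians.}
Given $M\succ0$ and $h>0$, orthogonalize the columns of $J$ in the inner product of $M$ by Gram--Schmidt. Scale the resulting vectors $z_1,\dots,z_d$ so that $|z_i|_M=h$. Define matrices $\widehat H(y)$ and $N(y)$ by
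\begin{equation}\label{eq:N}
\widehat H(y)z_i=\Delta_{z_i}\nabla F(y)\quad(i=1,\dots,d),\qquad N(y)=\tfrac12\big(\widehat H(y)+\widehat H(y)^\top\big).
\end{equation}

Algorithm~\ref{alg:encode} is the encoder. With $Q$ as in Lemma~\ref{lem:center} below, its parameters are
\begin{equation}\label{eq:params}
a=\frac1{10d^{3/2}},\qquad h=(\omega Q)^{-C_1},\qquad\tau=Q^{-C_2},\qquad n=\lceil(\omega Q)^{C_3}\rceil,
\end{equation}
where $C_1,C_2,C_3$ are sufficiently large universal constants, chosen in that order.

\begin{algorithm}[h]
\caption{\texttt{Encode}: one attempt, written in isotropic coordinates.}\label{alg:encode}
\begin{algorithmic}[1]
\State\label{line:center} Draw the entries of $\theta\in\R^d$ and $X\in\R^{d\times s}$ independently and uniformly from $[-a,a]$. Find an approximate minimizer $x$ of $\Phi(\cdot,X)-\ip\theta\cdot$ by stochastic gradient descent. This fixes $\rho$.
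\State Draw a uniformly random unit vector $v$. Draw two independent seeds, defining lists $(y_\alpha)_{\alpha\le n}$ and $(y'_\alpha)_{\alpha\le n}$ of samples of $\rho$.
\State Let $q_\alpha=h^{-1}\Delta_{hv}\nabla F(y_\alpha)$. Let $b_\alpha$ be a power of two in $[1+|q_\alpha|,\,4(1+|q_\alpha|)]$.
\State\label{line:M} Set $M\gets\Select\big(M_0;(q_\alpha q_\alpha^\top/b_\alpha^2)\big)$.
\State Let $D=\tau I+M/\tau$. Let $b(y)$ be the least $b\ge1$ with $-bD\preceq N(y)\preceq bI$, and let $b'_\alpha$ be a power of two in $[b(y'_\alpha),4b(y'_\alpha)]$.
\State\label{line:S} Set $S\gets\Select\big(D;(D+N(y'_\alpha)/b'_\alpha)\big)$. Let $\mathcal I$ be the set of indices added here.
\State \textbf{return} $o,x,X,v$, the seeds, and the indices added in Lines~\ref{line:M} and~\ref{line:S} with their weights.
\end{algorithmic}
\end{algorithm}

\paragraph{The decoder.}
From the sketch, one round of gradient evaluations gives $M$, and hence $z_1,\dots,z_d$. A second round gives
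\begin{equation}\label{eq:W}
W=\frac{|\mathcal I|+1}{\tau}M+\sum_{\alpha\in\mathcal I}\frac{N(y'_\alpha)}{b'_\alpha}=S-(|\mathcal I|+1)\tau I.
\end{equation}
The first expression for $W$ is built from displacements, differentials of $F$, the form $M_0$ and stored scalars. It can therefore be evaluated in the original coordinates, without knowing $\Sigma$, provided that $x,X,v$ are stored in those coordinates. Neither the encoder nor the decoder keeps a $d\times d$ matrix. Entries are recomputed whenever they are needed.

\subsection{Guarantee of the Sketch}
The first lemma says that $\rho$ sees the right amount of curvature in every direction. Its proof is in Appendix~\ref{app:center}.

\begin{lemma}[A well-conditioned average]\label{lem:center}
There is a number $Q$ with $dL\le Q\le(dL)^{O(1/\delta)}$ such that, with probability at least $0.98$, Line~\ref{line:center} run for $(\omega Q)^{O(1)}$ steps gives
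\begin{equation}\label{eq:Hbar}
Q^{-1}I\preceq\E_\rho\nabla^2F\preceq QI.
\end{equation}
\end{lemma}

The decoder cannot simply estimate this average by sampling. In its own coordinates the estimate would need accuracy $1/\mathrm{poly}(\kappa)$. The next three lemmas get around this, and all of them assume \eqref{eq:Hbar}. For a unit vector $u$, define
\[
q^u(y)=\frac{\Delta_{hu}\nabla F(y)}h,\qquad M^u=M_0+\E_\rho\frac{q^u(q^u)^\top}{1+|q^u|}.
\]
The form $M^u$ bounds how quickly $\partial_uF$ varies in each direction. The first scan captures it for $u=v$ (Appendix~\ref{app:first}).

\begin{lemma}[First scan]\label{lem:first}
Line~\ref{line:M} adds $O(dL)$ matrices, and $M_0\preceq M\preceq O(dL)I$. With probability at least $0.98$, we also have $M^v\preceq O(dQ)M$.
\end{lemma}

Storing one such form for each of $d$ directions would take quadratic memory. The key observation is that one direction is enough (Appendix~\ref{app:pencil}).

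\begin{lemma}[One direction controls all]\label{lem:pencil}
With probability at least $0.99$ over $v$, the following holds. If $h\le\eta\le(402d^2\omega^2)^{-1}$ and $|z|_{M^v},|z'|_{M^v}\le\eta$, then
\[
\|\Delta_z\Delta_{z'}\nabla F\|_\rho\le O(d^6Q)\,\eta.
\]
\end{lemma}

Here $|z|$ may be as large as $\omega\eta$, yet no factor $\omega$ appears in the bound. This makes the finite differences in \eqref{eq:N} accurate enough for the second scan (Appendix~\ref{app:second}).

\begin{lemma}[Second scan]\label{lem:second}
Suppose that the conclusions of Lemmas~\ref{lem:first} and~\ref{lem:pencil} hold. Then $|\mathcal I|=O(d\log Q)$, and with probability at least $0.98$,
\[
Q^{-O(1)}I\preceq W\preceq Q^{O(1)}I.
\]
\end{lemma}

A multiple of the unit ball of $W$ is the required rounding. Appendix~\ref{app:bits} treats finite precision and amplifies the success probability, which gives our structural theorem.

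\begin{theorem}[Short sketches of roundings]\label{thm:sketch}
There is a universal constant $C_0\ge1$ such that the following holds with $\Gamma=(dL)^{C_0/\delta}$. A randomized encoder that uses only membership queries returns, with probability at least $1-\beta$, a sketch of a $\Gamma$-rounding of $\K$ whose entries have at most $L^{C_0}$ bits. Moreover:
\begin{itemize}
\item the length of the sketch, and the space of the encoder and decoder, are at most $d^{1+\delta}L^{C_0}$;
\item the decoder takes time at most $(dL)^{C_0}$;
\item the encoder takes time at most $(\kappa\Gamma)^{C_0}$.
\end{itemize}
\end{theorem}

\subsection{Reducing the Encoding Time}
Composing $O(1/\delta)$ sketches, each of which removes a small power of $\kappa$, makes the encoder faster (Appendix~\ref{app:layers}). The number of sketches does not depend on $\kappa$.

\begin{corollary}\label{cor:layers}
With probability at least $1-\beta$, a sketch of a $(dL)^{O(1/\delta)}$-rounding with $L^{O(1)}$-bit entries can be built in time $(dL)^{O(1/\delta)}\kappa^\delta$. It is decoded in time $(dL)^{O(1/\delta)}$. Its length and all working space are at most $d^{1+\delta}L^{O(1)}$.
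\end{corollary}

\section{Projection-Free OCO via Sketched Roundings}\label{sec:oco}
\subsection{Overview of Reduction}
Let $(o,A)$ be the $\Gamma$-rounding of Corollary~\ref{cor:layers}, and let $\K'=A^{-1}(\K-o)$, so that $\B\subseteq\K'\subseteq\Gamma\B$. A separation query to $\K'$ at $w$ is answered by querying $o+Aw$ and normalizing $A^\top\nu$. The learner proceeds as follows.
\begin{enumerate}
\item It plays the origin while the encoder runs, at one step per round.
\item It divides the remaining rounds into blocks of length $m=(dL)^{O(1/\delta)}$, and plays one point throughout each block.
\item It gives the odd blocks and the even blocks to two copies of Algorithm~\ref{alg:oco}. While the point of one copy is being played, the other copy computes its next point, at one step per round.
\end{enumerate}

\begin{algorithm}[h]
\caption{Gradient descent with gauge projections \citep{mha22,mha24}, on blocks.}\label{alg:oco}
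\begin{algorithmic}[1]
\State Set $u\gets0$, $k\gets\lceil T/m\rceil$, $\varepsilon\gets1/(2T)$, and $\eta\gets\Gamma/(5GR\sqrt k)$.
\For{each block given to this copy}
\If{$u\in\K'$}
\State Set $w\gets u$.
\Else
\State Bisect $[0,u]$ to find $w\in\K'$ and $w'\notin\K'$ with $|w-w'|\le\varepsilon$. Let $\nu$ be the unit normal at $w'$.
\EndIf
\State Play $o+Aw$ throughout the block. Let $\bar g$ be the average subgradient, and set $g\gets A^\top\bar g$.
\State Set $\widetilde g\gets g-\frac{\ip gw}{\ip\nu w}\nu$ if $u\notin\K'$ and $\ip gw<0$. Otherwise set $\widetilde g\gets g$.
\State Replace $u$ by the Euclidean projection of $u-\eta\widetilde g$ onto $\Gamma\B$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of Reduction}
\begin{theorem}[Main guarantee]\label{thm:main}
There is a universal constant $C$ such that the following holds. Suppose that Assumption~\ref{ass:main} holds, let $\delta\in(0,1]$ and $\beta\in(0,1/2]$, and put $L=\delta^{-1}\log(2d\kappa T/\beta)$. The learner above plays only points of $\K$ and uses at most $d^{1+\delta}L^C$ bits of memory. In every round it makes at most one oracle call and $dL^C$ bit operations. With probability at least $1-\beta$, simultaneously for all sequences of losses,
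\[
\mathrm{Reg}_T\le GR\,(dL)^{C/\delta}\big(\sqrt T+\kappa^\delta\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:oco}. Only the encoder is random, and it never looks at the losses. This is why an adaptive adversary causes no difficulty. If $\kappa$ is bounded by a fixed power of $T$, a small constant $\delta$ gives regret $\mathrm{poly}(d,\log(T/\beta))\,GR\sqrt T$ with no additive term. By comparison, the bound $O(\kappa\sqrt T)$ is vacuous once $\kappa\ge\sqrt T$.

\section{Application to Offline and Stochastic Optimization}\label{sec:sco}
Suppose that $f$ is convex on $\K$, that $|g_t|\le G$, and that the conditional mean of $g_t$ given the past lies in $\partial f(w_t)$. Exact subgradients are a special case.

\begin{corollary}\label{cor:sco}
Run the learner of Theorem~\ref{thm:main} with $\beta=1/(2T)$, and let $\widehat w_T=\frac1T\sum_tw_t$. Then
\[
\E f(\widehat w_T)-\inf_{w\in\K}f(w)\le GR\,(dL)^{O(1/\delta)}\Big(\frac1{\sqrt T}+\frac{\kappa^\delta}T\Big).
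\]
\end{corollary}
\begin{proof}
For fixed $w\in\K$, convexity and unbiasedness bound $T(\E f(\widehat w_T)-f(w))$ by $\E\sum_t\ip{g_t}{w_t-w}$. Apply Theorem~\ref{thm:main}. The failure event contributes at most $2GRT\beta=GR$.
\end{proof}

The sketch depends only on $\K$. When several objectives are optimized over the same body, the term $\kappa^\delta$ is paid once.

\section{Conclusion and Future Work}\label{sec:conc}
A rounding of a convex body contains quadratically many numbers, but an almost linear number of bits suffices to retrieve it from the oracle in polynomial time. As a result, asphericity can be removed from the main term of the regret without storing a matrix.

Three questions remain. What is the smallest exponent of $d$ in the main term at a given memory? Can $d^{1+\delta}$ be replaced by $\tO(d)$ while the main term stays polynomial in $d$? The only part of the sketch that is larger than this is the matrix $X$ of Lemma~\ref{lem:center}. Finally, can a sketch be found in time polynomial in $d$ and $\log\kappa$? Our encoder locates rare gradient changes by exhaustive scanning, and we do not know how to avoid this.

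\appendix
\section{Organization of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:center} proves Lemma~\ref{lem:center}.
\item Appendix~\ref{app:scans} proves Lemmas~\ref{lem:first}, \ref{lem:pencil} and~\ref{lem:second}.
\item Appendix~\ref{app:bits} implements the sketch with finitely many bits, and proves Theorem~\ref{thm:sketch} and Corollary~\ref{cor:layers}.
\item Appendix~\ref{app:oco} proves Theorem~\ref{thm:main}.
\end{itemize}

\section{A Well-Conditioned Average: Proof of Lemma~\ref{lem:center}}\label{app:center}
We need the following bound for monotone maps.

\begin{lemma}\label{lem:monotone}
Let $\Psi:[-a,a]^k\to\R^k$ be $C^1$, with $|\Psi|\le b$. Suppose that its Jacobian $\Psi'$ has positive semidefinite symmetric part everywhere. Then $\E\|\Psi'\|\le ekb/a$ at a uniformly random point of the cube.
\end{lemma}
\begin{proof}
Let $t=a/(kb)$. The map $\Psi$ is monotone, so $\xi\mapsto\xi+t\Psi(\xi)$ is injective. Its image lies in the cube of half-width $a(1+1/k)$. By change of variables,
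\[
\E|\det(I+t\Psi')|\le(1+1/k)^k\le e.
\]
For every $u$ we have $|(I+t\Psi')u|^2\ge|u|^2+t^2|\Psi'u|^2$. Thus all singular values of $I+t\Psi'$ are at least $1$, and the largest is at least $t\|\Psi'\|$. Hence $|\det(I+t\Psi')|\ge t\|\Psi'\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
By \eqref{eq:F}, Jensen's inequality and $|\theta|\le1/(10d)$,
\[
\Phi(x,X)-\ip\theta x\ge\frac{|x|}{10d},\qquad\Phi(0,X)\le1+a\sqrt{ds}+\sqrt{2d}.
\]
So there is a unique minimizer $x^\star(\theta,X)$, and its norm is at most $(ds)^{O(1)}$. It is smooth in $(\theta,X)$ by the implicit function theorem.

View $X$ as a vector by stacking its columns, and put $H_c=\E_\zeta\nabla^2F(x^\star+Xc+J\zeta)$. The blocks of $\nabla^2\Phi$ at $(x^\star,X)$ are
\[
P=\E_cH_c,\qquad P_1=\E_c[c^\top\otimes H_c],\qquad P_2=\E_c[cc^\top\otimes H_c].
\]
We will bound the spectrum of $P$ from both sides.

\paragraph{The sensitivities are bounded.}
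Let $\Psi(\theta,X)=(x^\star,\nabla_X\Phi(x^\star,X))$. Since $|\nabla_X\Phi|\le\sqrt s$, we have $|\Psi|\le(ds)^{O(1)}$. Differentiating the identity $\nabla_x\Phi(x^\star,X)=\theta$ gives
\[
\Psi'=\begin{pmatrix}P^{-1}&-Y\\Y^\top&P_2-Y^\top PY\end{pmatrix},\qquad\text{where }Y=P^{-1}P_1.
\]
The lower right block is a Schur complement of $\nabla^2\Phi\succeq0$. The symmetric part of $\Psi'$ is therefore positive semidefinite. By Lemma~\ref{lem:monotone} and Markov's inequality, there is a number $1\le p\le(ds)^{O(1)}$ such that $\|\Psi'\|\le p$ with probability at least $0.99$. On this event,
\begin{equation}\label{eq:blocks}
P\succeq p^{-1}I,\qquad\|Y\|\le p,\qquad P_2\preceq pI+Y^\top PY.
\end{equation}
Set $\lambda_k(P)=0$ for $k>d$. The last two bounds and the min--max principle give
\begin{equation}\label{eq:compare}
\lambda_k(P_2)\le p+p^2\lambda_k(P)\qquad\text{for all }k\le ds.
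\end{equation}

\paragraph{Each large eigenvalue of $P$ gives many of $P_2$.}
Let $\pi$ be the density of $J\zeta$, and let $u$ be a unit vector. Integration by parts, together with \eqref{eq:J} and \eqref{eq:F}, gives $u^\top H_cu\le\int|\partial_u\pi|\le\omega$. Thus
\begin{equation}\label{eq:crude}
0\preceq H_c\preceq\omega I.
\end{equation}
Let $j(\lambda)$ be the number of eigenvalues of $P$ that are at least $\lambda$. Fix $\lambda\ge4p$ with $j=j(\lambda)\ge1$. Let $V$ be the $d\times j$ matrix of corresponding orthonormal eigenvectors, each divided by the square root of its eigenvalue. Then $\|V\|^2\le1/\lambda$. The matrices $G_c=V^\top H_cV$ satisfy $\E G_c=I_j$ and $0\preceq G_c\preceq\omega I_j$. Consider
\[
\widetilde P=\E[cc^\top\otimes G_c]=(I_s\otimes V)^\top P_2(I_s\otimes V),\qquad\tr\widetilde P=sj.
\]
With $c'$ an independent copy of $c$,
\[
\tr\widetilde P^2=\E\big[\ip c{c'}^2\tr(G_cG_{c'})\big].
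\]
The factor $\tr(G_cG_{c'})$ lies in $[0,j\omega^2]$ and has mean $j$. Let $\ell=\log(2s\omega^2)$. By Hoeffding's inequality, the event $\ip c{c'}^2>2s\ell$ has probability at most $2e^{-\ell}=1/(s\omega^2)$. Hence
\[
\tr\widetilde P^2\le2s\ell j+\frac{s^2j\omega^2}{s\omega^2}\le3s\ell j.
\]
Let $k$ be the number of eigenvalues of $\widetilde P$ that are at least $1/2$. Since $\widetilde P$ has size $sj$, these eigenvalues sum to at least $sj/2$. By Cauchy--Schwarz and the choice of $s$,
\[
k\ge\frac{(sj/2)^2}{3s\ell j}=\frac{sj}{12\ell}\ge2d^\delta j.
\]
Since $\|V\|^2\le1/\lambda$, we have $\lambda_k(P_2)\ge\lambda/2$.

\paragraph{Iterating.}
By \eqref{eq:compare} and $\lambda\ge4p$, it follows that $\lambda_k(P)\ge\lambda/(4p^2)$. We have shown that
\[
j\big(\lambda/(4p^2)\big)\ge2d^\delta j(\lambda)\qquad\text{for every }\lambda\ge4p.
\]
Let $i=\lceil1/\delta\rceil$. If $\|P\|\ge(4p^2)^i$, then $i$ applications give $j(1)\ge(2d^\delta)^i>d$, which is impossible. Therefore
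\[
p^{-1}I\preceq P\preceq(4p^2)^iI.
\]

\paragraph{An approximate minimizer suffices.}
By \eqref{eq:shift}, $P/2\preceq\nabla_x^2\Phi(x,X)\preceq2P$ whenever $|x-x^\star|\le1/(2\omega)$. Every point of this ball satisfies \eqref{eq:Hbar} with $Q=\max\{dL,2(4p^2)^i\}$. By convexity, every point outside it has suboptimality at least $1/(16p\omega^2)$.

Run projected stochastic gradient descent with averaging on a ball of radius $(ds)^{O(1)}$ that contains $x^\star$. The stochastic gradients have norm at most $2$, so the expected suboptimality after $t$ steps is at most $(ds)^{O(1)}/\sqrt t$. By Markov's inequality, $(\omega p)^{O(1)}(ds)^{O(1)}$ steps give $|x-x^\star|\le1/(2\omega)$ with probability at least $0.99$.
\end{proof}

\section{Analysis of the Two Scans}\label{app:scans}
Throughout this appendix, $\rho$ is fixed and satisfies \eqref{eq:Hbar}. For a unit vector $u$, we have $|\nabla^2F\,u|\le\tr\nabla^2F$. Integrating along the segment $[0,hu]$ and using \eqref{eq:shift} gives
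\begin{equation}\label{eq:qmean}
\|q^u\|_\rho\le2dQ.
\end{equation}

\subsection{The First Scan (Proof of Lemma~\ref{lem:first})}\label{app:first}
\begin{proof}
Every matrix scanned in Line~\ref{line:M} is at most $I\preceq\omega^2M_0$. By Lemma~\ref{lem:select}, $O(d\log\omega)=O(dL)$ of them are added. So $M\preceq O(dL)I$.

Let
\[
\widehat M=\frac1n\sum_\alpha\frac{q_\alpha q_\alpha^\top}{1+|q_\alpha|}.
\]
The summands are pairwise independent, have mean $M^v-M_0$, and have Frobenius norm at most $2/h$. Take $n\ge400\omega^4/h^2$. Chebyshev's inequality then gives $\|\widehat M-(M^v-M_0)\|\le\omega^{-2}$ with probability at least $0.99$. On this event, $M^v\preceq2M_0+\widehat M$.

By Lemma~\ref{lem:select}, $q_\alpha q_\alpha^\top\preceq2b_\alpha^2M\preceq32(1+|q_\alpha|)^2M$. Hence
\[
\widehat M\preceq32\Big(\frac1n\sum_\alpha(1+|q_\alpha|)\Big)M.
\]
By \eqref{eq:qmean} and Markov's inequality, this average is at most $300dQ$ with probability at least $0.99$.
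\end{proof}

\subsection{One Direction Controls All (Proof of Lemma~\ref{lem:pencil})}\label{app:pencil}
\begin{proof}
Let $k=200d^2+1$. If $|z|_{M^u}\le\eta$ for some unit vector $u$, then $|z|\le\omega\eta$. By the bound on $\eta$, inequality \eqref{eq:shift} therefore applies to any sum of at most $k$ such vectors.

\paragraph{A single derivative.}
We first show that, for every unit vector $u$,
\begin{equation}\label{eq:single}
\|\Delta_z\partial_uF\|_\rho\le10dQ\eta\qquad\text{whenever }|z|_{M^u}\le\eta.
\end{equation}
The function $\phi=h^{-1}\Delta_{hu}F$ has gradient $q^u$. By \eqref{eq:shift}, Cauchy--Schwarz and \eqref{eq:qmean},
\[
\|\Delta_z\phi\|_\rho\le2\E_\rho|\ip{q^u}z|\le2\sqrt{\E_\rho(1+|q^u|)}\;|z|_{M^u}\le4dQ\eta.
\]
By convexity, $0\le\phi-\partial_uF\le h\ip u{q^u}$. So $\|\phi-\partial_uF\|_\rho\le2dQh$, and $\|\Delta_z(\phi-\partial_uF)\|_\rho\le6dQh$. Since $h\le\eta$, this proves \eqref{eq:single}.

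\paragraph{Directions in a plane.}
For the analysis only, complete $v$ to a uniformly random orthonormal basis. Let $v'$ be another member of this basis. For $0\le i<k$, put
\[
v_i=\cos(2\pi i/k)\,v+\sin(2\pi i/k)\,v',\qquad\Pi_i=(M^{v_i})^{-1},\qquad\Pi=\sum_{i=0}^{k-1}\Pi_i.
\]
The law of $(v_0,\dots,v_{k-1})$ is invariant under cyclic shifts, and $\sum_i\tr(\Pi_i\Pi^{-1})=d$. Hence $\E\tr(\Pi_0\Pi^{-1})=d/k$. With probability at least $1-2d/k$ this trace is at most $1/2$. Then $\Pi_0\preceq\Pi/2$, which means that
\begin{equation}\label{eq:dominate}
\Pi_0\preceq\Pi_+:=\sum_{i=1}^{k-1}\Pi_i.
\end{equation}
By a union bound, \eqref{eq:dominate} holds for all $d-1$ choices of $v'$ with probability at least $0.99$. Assume that it does.

\paragraph{Combining the directions.}
Let $|z|_{M^v},|z'|_{M^v}\le\eta$. Write $z'=\sum_{i\ge1}z'_i$, where $z'_i=\Pi_i\Pi_+^{-1}z'$. By \eqref{eq:dominate},
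\[
\sum_{i\ge1}|z'_i|^2_{M^{v_i}}=z'^\top\Pi_+^{-1}z'\le|z'|_{M^v}^2\le\eta^2.
\]
Difference operators commute. By \eqref{eq:shift}, each of $\Delta_z$ and $\Delta_{z'_i}$ increases $\|\cdot\|_\rho$ by a factor of at most $3$. Applying \eqref{eq:single} to the pairs $(v,z)$ and $(v_i,z'_i)$ gives
\[
\|\Delta_z\Delta_{z'_i}\partial_vF\|_\rho\le30dQ\eta,\qquad\|\Delta_z\Delta_{z'_i}\partial_{v_i}F\|_\rho\le30dQ\eta.
\]
Since $k$ is odd, $|\sin(2\pi i/k)|\ge2/k$ for $1\le i<k$. So $v'$ is a combination of $v$ and $v_i$ with coefficients at most $k/2$ in absolute value. Hence
\[
\|\Delta_z\Delta_{z'_i}\partial_{v'}F\|_\rho\le30kdQ\eta.
\]
The operator $\Delta_{z'}$ is a telescoping sum of translates of the operators $\Delta_{z'_i}$. By \eqref{eq:shift},
\[
\|\Delta_z\Delta_{z'}\partial_{v'}F\|_\rho\le60k^2dQ\eta.
\]
The same bound for $\partial_vF$ follows directly from \eqref{eq:single}. Summing over the orthonormal basis gives
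\[
\|\Delta_z\Delta_{z'}\nabla F\|_\rho\le60k^2d^2Q\eta=O(d^6Q)\,\eta.
\]
This conclusion involves only $v$, so it holds with probability at least $0.99$ over $v$.
\end{proof}

\subsection{The Second Scan (Proof of Lemma~\ref{lem:second})}\label{app:second}
\begin{proof}
Condition on $v$ and $M$. The second seed is independent of both. The numbers $Q_1,Q_2=Q^{O(1)}$ below do not depend on $h$, $\tau$ or $n$.

\paragraph{Comparison with a true Hessian.}
Define
\[
H_*(y)=\int_{[0,1]^d}\nabla^2F\Big(y+\sum_jt_jz_j\Big)\,dt\succeq0.
\]
The shifts have length at most $\omega\sqrt d\,h\le1/(2\omega)$. By \eqref{eq:shift} and \eqref{eq:Hbar},
\begin{equation}\label{eq:Hstar}
(2Q)^{-1}I\preceq\E_\rho H_*\preceq2QI.
\end{equation}
Integrating over $t_i$ and subtracting \eqref{eq:N} gives
\[
\big(H_*(y)-\widehat H(y)\big)z_i=\int_{[0,1]^{d-1}}\Delta_{z'(t)}\Delta_{z_i}\nabla F(y)\,dt,\qquad z'(t)=\sum_{j\ne i}t_jz_j.
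\]
By Lemma~\ref{lem:first}, both $z_i$ and $z'(t)$ have $M^v$-norm at most $\eta=O(d\sqrt Q)h$. For large $C_1$, this $\eta$ is in the range of Lemma~\ref{lem:pencil}. Consequently the function
\[
\chi(y)=\frac1h\sum_{i=1}^d\big|(H_*(y)-\widehat H(y))z_i\big|\qquad\text{satisfies}\qquad\E_\rho\chi\le Q_1=Q^{O(1)}.
\]
If $u=\sum_it_iz_i$, then $|u|_M=h|t|$, and so $|(H_*-\widehat H)u|\le\chi|u|_M$. It follows that
\begin{equation}\label{eq:error}
|u^\top(N-H_*)u|\le\chi\,|u|\,|u|_M\le\chi\,u^\top Du\qquad\text{for all }u.
\end{equation}
In particular, $-\chi D\preceq N\preceq(\tr H_*+\chi\|M\|^{1/2})I$. Therefore
\[
\E_\rho b\le\E_\rho\big[1+\tr H_*+\chi(1+\|M\|^{1/2})\big]\le Q_2
\]
for some $Q_2=Q^{O(1)}$ with $Q_2\ge Q_1$.

\paragraph{The selected matrices.}
The matrices $B_\alpha=D+N(y'_\alpha)/b'_\alpha$ satisfy $0\preceq B_\alpha\preceq D+I\preceq(1+1/\tau)D$. By Lemma~\ref{lem:select},
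\[
|\mathcal I|=O(d\log(d/\tau)),\qquad N(y'_\alpha)\preceq b'_\alpha B_\alpha\preceq2b'_\alpha S\quad\text{for every }\alpha.
\]
Let $\bar N$ be the average of the matrices $N(y'_\alpha)$. With probability at least $0.99$, the average of the $b'_\alpha$ is at most $400Q_2$. Then $\bar N\preceq800Q_2S$.

By \eqref{eq:N}, the Frobenius norm of $N(y)$ is at most $2\sqrt{d\|M\|}/h$. Take $n\ge400d\|M\|/(h\tau)^2$. Chebyshev's inequality gives $\|\bar N-\E_\rho N\|\le\tau$ with probability at least $0.99$.

On these two events, \eqref{eq:Hstar}, \eqref{eq:error} and $\tau I\preceq D\preceq S$ give
\[
\frac1{2Q}I\preceq\E_\rho N+Q_2D\preceq\bar N+(Q_2+1)D\preceq1000\,Q_2S.
\]
For large $C_2$, we have $(|\mathcal I|+1)\tau\le1/(4000QQ_2)$. By \eqref{eq:W},
\[
\frac1{4000QQ_2}I\preceq W\preceq(|\mathcal I|+1)\Big(1+\frac{\|M\|}\tau\Big)I\preceq Q^{O(1)}I.\qedhere
\]
\end{proof}

\section{Implementation with Finitely Many Bits}\label{app:bits}
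\subsection{Orthogonalization in Small Space}
\begin{lemma}\label{lem:gs}
Suppose that we can request entries of a positive definite $d\times d$ matrix $M$ with $b$-bit dyadic entries. Let $Z$ be the upper triangular matrix with positive diagonal and $Z^\top MZ=I$. Any entry of $Z$ can be computed deterministically within $2^{-b}$, in time $(db)^{O(1)}$ and space $O(d(b+\log d))$.
\end{lemma}
\begin{proof}
Let $M_{[j]}$ be the leading $j\times j$ block, with $\det M_{[0]}=1$. Direct multiplication shows that the first $j$ entries of the $j$th column of $Z$ are
\[
\frac{\operatorname{adj}(M_{[j]})\,e_j}{\sqrt{\det M_{[j]}\det M_{[j-1]}}}.
\]
So it suffices to compute three minors. After clearing denominators, each is an integer with $O(d(b+\log d))$ bits.

To compute a minor modulo a prime larger than $d$, find the traces of the first $d$ powers of the submatrix by repeated matrix--vector products, and apply Newton's identities. This stores $O(d)$ residues. Polynomially many primes with $O(\log(db))$ bits suffice. They are processed one at a time by Chinese remaindering.
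\end{proof}

\subsection{Proof of Theorem~\ref{thm:sketch}}
\begin{proof}
Let $\Lambda=\omega Q$, so that $\log\Lambda=O(L^2)$. Call a number \emph{moderate} if it is at most $\Lambda^{O(1)}$. The numbers $n$, $1/h$ and $1/\tau$ are moderate. So are the norms of $\Sigma$, $J$, $M$, $[z_1\cdots z_d]$, $D$, $S$ and of their inverses. The same holds for $W$ in a successful attempt.

We show that each of the constantly many stages of the computation can be carried out with error $\Lambda^{-c}$, for any constant $c$, given inputs with error $\Lambda^{-c'}$ for a large enough constant $c'$. Choosing these constants from the last stage to the first, $O(\log\Lambda)$ bits per number suffice.

\paragraph{Sample points.}
With probability at least $0.99$, no coordinate of any torus point in the two lists is within $1/(1000n(s+d))$ of $0$, $1/2$ or $1$. Sufficiently accurate truncations of the seeds then leave all signs $c$ unchanged. They move each $\zeta$ by a moderate multiple of the truncation error.

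\paragraph{Gradients.}
Let $u$ be a column of $J$, and let $\sigma>0$. Bisection gives values of $F$ within $\sigma^2$. Since $F$ is $1$-Lipschitz, errors of size $\sigma^2$ in the arguments have the same effect. So $\sigma^{-1}\Delta_{\sigma u}F(y)$ can be computed within $O(\sigma)$. By convexity,
\[
0\le\sigma^{-1}\Delta_{\sigma u}F(y)-\partial_uF(y)\le\ip u{\Delta_{\sigma u}\nabla F(y)}.
\]
Every point at which the exact algorithm needs a gradient has the form $y=y_0+J\zeta$, with $y_0$ independent of $\zeta$. The bound \eqref{eq:crude} holds for every center $y_0$, so the right-hand side has expectation at most $\sigma\omega$.

There are moderately many such points. By Markov's inequality, with probability at least $0.99$ every gradient error in the two scans is a moderate multiple of $\sigma$. In Line~\ref{line:center}, gradient and rounding errors add only a moderate multiple of $\sigma$ to the expected suboptimality.

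\paragraph{The decoder.}
In the original coordinates, an entry of $M$ is a sum of $O(dL)$ terms, each computed from a few partial derivatives. Lemma~\ref{lem:gs} gives entries of $Z=[z_1\cdots z_d]$. Entries of $\widehat H$ and $W$ follow, using $Z^{-1}=h^{-2}Z^\top M$. A second use of Lemma~\ref{lem:gs} gives entries of a matrix $A_0$ with $A_0^\top WA_0=I$. Inverse Cholesky factors have moderate Lipschitz constants on matrices whose norm and inverse norm are moderate, so errors are amplified only moderately.

The decoder outputs the entries of $A=Q^{-c_1}A_0$, truncated to $O(\log\Lambda)$ bits, for a constant $c_1$ fixed below. Its subroutines are nested to constant depth. It is deterministic, takes time $(dL)^{O(1)}$, and needs $dL^{O(1)}$ bits in addition to the sketch. It returns zero if it meets a matrix that is not positive definite or exceeds these resources.

\paragraph{The encoder.}
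Lemma~\ref{lem:known}(b) gives $o$, and entries of $\Sigma$ to any inverse-moderate accuracy, in moderate time. We set the failure probabilities so that all these estimates are accurate with probability at least $1-\beta/2$. Repeated estimates of an entry need not agree, since we use only their accuracy.

Inverses, square roots and extreme eigenvalues of the matrices above can be approximated by power series, or by traces of powers, of moderate degree. These are evaluated by matrix--vector products that keep $O(1)$ vectors. Thus the encoder can change coordinates, choose the weights, and carry out the tests in \Select{}. The weights and tests allow a constant factor of slack. The computed choices are therefore valid choices for the exact algorithm, and Lemmas~\ref{lem:first}--\ref{lem:second} apply to them.

Partial sums in \Select{} are represented by their lists of indices. The sketch consists of $O(sd)$ numbers and $O(d\log\Lambda)$ indices and weights, each with $O(\log\Lambda)$ bits. This totals $d^{1+\delta}L^{O(1)}$ bits, and the working space obeys the same bound.

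\paragraph{Amplification.}
Adding the failure probabilities above, an attempt succeeds with probability at least $0.9$. By Lemma~\ref{lem:second}, there are constants $c_1,c_2$ such that, in a successful attempt, the singular values of $2\Sigma^{-1/2}A$ lie in $[2Q^{-c_2},1/2]$.

The encoder runs the actual decoder and estimates the extreme singular values. It accepts if they lie in this interval, and rejects if one of them lies outside $[Q^{-c_2},1]$. In isotropic coordinates the body lies between $\B$ and $5d\B$. So every accepted sketch gives a $5dQ^{c_2}$-rounding. After $O(\log(1/\beta))$ attempts, some sketch is accepted with probability at least $1-\beta/2$. The total time is moderate, and a large enough $C_0$ gives all the stated bounds.
\end{proof}

\subsection{Composing Sketches (Proof of Corollary~\ref{cor:layers})}\label{app:layers}
\begin{proof}
Let $j_0=\lceil C_0/\delta\rceil+1$. We apply Theorem~\ref{thm:sketch} at most $j_0$ times, each time with failure probability $\beta/j_0$. This replaces $L$ by $L^{O(1)}$. Let $\Gamma=(dL)^{O(1/\delta)}$ be the resulting rounding ratio, and put $\varrho=\lceil3\Gamma\kappa^{\delta/C_0}\rceil$.

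Start with $\K_0=\K$ and $\kappa_0=\kappa$. Suppose that $\B\subseteq\K_j\subseteq\kappa_j\B$ with $\kappa_j\le\kappa$. If $\kappa_j\le\varrho$, sketch a $\Gamma$-rounding of $\K_j$ and stop. Otherwise, sketch a $\Gamma$-rounding $(o,A)$ of $\K_j\cap\varrho\B$, and set $\K_{j+1}=A^{-1}(\K_j-o)$. Clearly $\B\subseteq\K_{j+1}$. Since $0\in\K_j\cap\varrho\B$, we have $o\in\Gamma A\B$, and
\[
\frac\varrho{\kappa_j}\K_j\subseteq\K_j\cap\varrho\B\subseteq2\Gamma A\B.
\]
Hence $\K_{j+1}\subseteq\kappa_{j+1}\B$, with $\kappa_{j+1}=3\Gamma\kappa_j/\varrho\le\kappa_j\kappa^{-\delta/C_0}$. The process stops after at most $j_0$ sketches. The composition of the affine maps is then a $\Gamma$-rounding of $\K$.

A membership query to $\K_{j+1}$ at a dyadic point is answered exactly by $O(d^2)$ calls to the decoder of step $j$ and one further query to $\K_j$. Each step thus multiplies the cost of a query by $(dL)^{O(1)}$. Bit lengths and space only add up across steps. So decoding takes time $(dL)^{O(1/\delta)}$, and encoding takes time at most
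\[
j_0(\varrho\Gamma)^{C_0}(dL)^{O(1/\delta)}=(dL)^{O(1/\delta)}\kappa^\delta.\qedhere
\]
\end{proof}

\section{OCO Analysis: Proof of Theorem~\ref{thm:main}}\label{app:oco}
\begin{proof}
The learner plays only the origin and points accepted by the oracle. It falls back to the origin if a computation exceeds its allotted time or space. Feasibility and the resource bounds therefore hold even if the encoder fails. From now on, assume that the encoder has produced a $\Gamma$-rounding with $\Gamma=(dL)^{O(1/\delta)}$. This event has probability at least $1-\beta$ and does not depend on the losses.

\paragraph{One block.}
Since $o+A\B\subseteq R\B$, we have $\|A\|\le R$ and $|g|\le GR$. Since $o$ and $o+Aw$ lie in $\K$, we have $|\ip gw|\le2GR$. We claim that
\begin{equation}\label{eq:block}
|\widetilde g|\le5GR,\qquad\ip g{w-y}\le\ip{\widetilde g}{u-y}+4GR\varepsilon\quad\text{for all }y\in\K'.
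\end{equation}
This is clear if $u\in\K'$. Otherwise, $\ip\nu{w-y}\ge-\varepsilon$ for every $y\in\K'$. Taking $y=\nu$ gives $\ip\nu w\ge1/2$. Thus $\widetilde g=g+\lambda\nu$ with $0\le\lambda\le4GR$, and $\ip{\widetilde g}w\ge0$ by construction. The vector $u-w$ is a nonnegative multiple of $w$, so
\[
\ip{\widetilde g}{u-y}\ge\ip{\widetilde g}{w-y}\ge\ip g{w-y}-\lambda\varepsilon.
\]
This proves \eqref{eq:block}.

\paragraph{Summing over blocks.}
Pad the last block with zero subgradients. Each copy handles at most $k$ blocks. The standard bound for projected gradient descent \citep{zin03} gives, for all $y\in\K'\subseteq\Gamma\B$,
\[
\sum\ip{\widetilde g}{u-y}\le\frac{\Gamma^2}{2\eta}+\frac{\eta k(5GR)^2}2=5\Gamma GR\sqrt k.
\]
The error terms in \eqref{eq:block} add $O(GR)$. So does keeping $u$, $\bar g/G$ and $\nu$ to $L^{O(1)}$ bits. Here the normalization of $A^\top\nu$ is stable, because $\B\subseteq\K$ implies $\|A^{-1}\|\le\Gamma$.

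Multiply by the block length $m$ and add the two copies. Each of the $T_0=(dL)^{O(1/\delta)}\kappa^\delta$ rounds spent on encoding costs at most $2GR$. We obtain
\[
\mathrm{Reg}_T\le2GR\,T_0+O\big(\Gamma GR(\sqrt{mT}+m)\big).
\]

\paragraph{Computational cost.}
One iteration of Algorithm~\ref{alg:oco} makes $O(\log(\Gamma T))$ queries to $\K'$ and $O(1)$ further products with $A$ or $A^\top$. By Corollary~\ref{cor:layers}, it takes time $(dL)^{O(1/\delta)}$ and space $d^{1+\delta}L^{O(1)}$. We take $m$ to be this time bound, so that each copy finishes during the block of the other.

In each round, the learner writes $w_t$, adds $g_t$ to a running sum, and makes one step of the background computation. This takes $dL^{O(1)}$ bit operations and at most one oracle call. Substituting the values of $m$, $\Gamma$ and $T_0$ completes the proof.
\end{proof}

\end{document}
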